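\documentclass[10pt]{article}
\usepackage{mathtools}
\usepackage{amssymb,amsthm}
\usepackage{url}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dQ}{\,\mathrm{d}Q}
\DeclareMathOperator{\RE}{Re}


\begin{document}
\title{A short proof of the C\'ea-like estimate for a stabilized space-time
finite element method in parabolic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the C\'ea-like estimate of Langer and Schafelner for
their stabilized space-time discretization of the $L_2$-regularized parabolic
tracking problem, with their constants and under their restriction on the
stabilization parameter. State and adjoint state are merged into one complex
function. The bilinear form then becomes the scalar product of the error norm
minus a remainder of three terms, and only this remainder has to be estimated.
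A sharper bound is obtained on the way.\\[1em]
Keywords: Parabolic optimal control; Stabilized space-time finite elements;
Best-approximation estimates.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Given a target $y_d\in L_2(Q)$ and a cost parameter $\varrho>0$, we are
concerned with the minimization of
\begin{equation}\label{eq:cost}
  J(y,u)=\frac12\|y-y_d\|_{L_2(Q)}^2+\frac{\varrho}{2}\|u\|_{L_2(Q)}^2
\end{equation}
over all controls $u\in L_2(Q)$ and states $y$ related by
\begin{equation}\label{eq:state}
  \partial_t y+Ly=u \ \text{ in } Q,\qquad y=0\ \text{ on }\Sigma\cup\Sigma_0,
  \qquad Ly:=-\operatorname{div}_x(\nu\nabla_x y).
\end{equation}
Here $Q=\Omega\times(0,T)$ for a bounded Lipschitz domain
$\Omega\subset\mathbb{R}^d$, $d\le3$, and we write
$\Sigma=\partial\Omega\times(0,T)$ and $\Sigma_t=\Omega\times\{t\}$. The
coefficient $\nu\in L_\infty(Q)$ satisfies $\nu\ge\nu_1>0$.

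The theory of this problem can be found in \cite{Lions,Troeltzsch}. Its
optimality system was discretized on unstructured simplicial space-time meshes
in \cite{LSTY}, where the analysis rests on a discrete inf-sup condition. For
least-squares formulations, see \cite{FK,GS}. Langer and Schafelner \cite{LS21}
carried the time-upwind stabilization of \cite{LNS} over to the optimality
system and obtained a coercive scheme. They later also studied a locally
stabilized variant \cite{LS22}, which we do not treat. The main result of
\cite{LS21} is a C\'ea-like estimate, and the proof given there is the simplest
one that we know of. It derives consistency from Dier's theorem on maximal
parabolic regularity \cite{Dier}, and then combines the coercivity of a
bilinear form of twelve terms with its boundedness in a second mesh-dependent
norm. The computations behind the last two properties are only indicated.

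In this note, we prove the same estimate, for the same scheme and under the
same restriction on the stabilization parameter, with all computations written
out. Three things make the argument simpler. First, for the complex unknown
$z=\sqrt\varrho\,y+\ii p$, where $p$ is the adjoint state, a single product
rule produces the terms at both ends of the time interval and cancels the
coupling. Coercivity becomes a one-line inequality. Second, the boundedness of
the bilinear form is not needed. We polarize the scalar product contained in it
and estimate only the three terms that are left. Third, no regularity theorem
enters the proof: whenever the right-hand side of the estimate is finite, the
equations themselves supply the regularity that consistency requires.

The devices that we use have well-known precedents. The scaling by
$\sqrt\varrho$ is implicit in the norm of \cite{LS21} and is used
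systematically in \cite{GKVW}. The correspondence between real two-by-two block
systems and complex systems is standard in numerical linear algebra; see, e.g.,
\cite{AK}. The polarization step is the computation behind Kellogg's lemma
\cite{Kellogg} that the Cayley transform of a positive semidefinite matrix is
nonexpansive.

\section{Space-Time Finite Element Discretization}
\label{sec:scheme}
We recall the scheme of \cite{LS21}.\footnote{We correct two evident misprints
in the arXiv version: $\cap$ for $\cup$ in the boundary conditions of the
finite element spaces, and $u$ for $y$ in the last term of $a_h$.}
Let $V=L_2(0,T;H_0^1(\Omega))$, and let $Y_0$ and $P_T$ consist of those
$v\in V$ with $\partial_t v\in V^*$ that vanish on $\Sigma_0$ and $\Sigma_T$,
respectively. The optimal control is $u=-p/\varrho$, where
$(y,p)\in Y_0\times P_T$ is the unique solution of
\begin{equation}\label{eq:weak}
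\begin{aligned}
  \varrho\langle\partial_t y,v\rangle
   +\int_Q\bigl[\varrho\,\nu\nabla_x y\cdot\nabla_x v+p\,v\bigr]\dQ&=0,\\
  -\langle\partial_t p,q\rangle
   +\int_Q\bigl[\nu\nabla_x p\cdot\nabla_x q-y\,q\bigr]\dQ&=-\int_Q y_d\,q\dQ
\end{aligned}
\end{equation}
for all $v,q\in V$; see \cite{Lions,LSTY}. We write $\|\cdot\|$ for the norm of
$L_2(Q)$ and put $|v|_\nu=\|\nu^{1/2}\nabla_x v\|$. By $c_F$ we denote the
constant in the Friedrichs inequality $\|v\|\le c_F|v|_\nu$ on $V$.

Let $\mathcal T_h$ be a regular simplicial mesh of $Q$. The spaces
$Y_{0h}\subset Y_0$ and $P_{Th}\subset P_T$ consist of the continuous finite
element functions of degree $k$ that vanish on $\Sigma\cup\Sigma_0$ and on
$\Sigma\cup\Sigma_T$, respectively. Let $L_h$ be the operator $L$ applied
element by element. We assume that $\nu$ and the constant stabilization
parameter $\lambda>0$ are such that
\begin{equation}\label{eq:S}
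  L_hw\in L_2(Q)\quad\text{and}\quad \lambda\|L_hw\|^2\le|w|_\nu^2
  \qquad\forall\,w\in Y_{0h}\cup P_{Th}.
\end{equation}
This follows from the hypotheses of \cite{LS21}, namely the inverse inequality
$\|L_hw\|\le c_{inv}h^{-1}|w|_\nu$ and $\lambda\le c_{inv}^{-2}h^2$. If $L_h$
vanishes on both spaces, as it does for $k=1$ and $\nu=1$, then every
$\lambda>0$ is admissible. The formulas of \cite{LS21} are written out for
$\nu=1$, and ours reduce to them in that case.

The discrete solution $(y_h,p_h)\in Y_{0h}\times P_{Th}$ is defined by
\begin{equation}\label{eq:fem}
  a_h(y_h,p_h;v,q)=-\int_Q y_d\,(q-\lambda\partial_t q)\dQ
  \qquad\forall\,(v,q)\in Y_{0h}\times P_{Th},
\end{equation}
where
\begin{multline*}
  a_h(y,p;v,q)=\int_Q\Bigl[(\varrho\,\partial_t y+p)(v+\lambda\partial_t v)
      -(\partial_t p+y)(q-\lambda\partial_t q)\\
  +\nu\,(\varrho\nabla_x y\cdot\nabla_x v+\nabla_x p\cdot\nabla_x q)
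      +\lambda\,(\varrho\,L_hy\,\partial_t v-L_hp\,\partial_t q)\Bigr]\dQ .
\end{multline*}
Suppose that the solution of \eqref{eq:weak} satisfies
$\partial_ty,\partial_tp\in L_2(Q)$. The equations
\[
  \varrho\,(\partial_t y+Ly)+p=0,\qquad -\partial_t p+Lp-y=-y_d
\]
hold in the sense of distributions. They show that $Ly,Lp\in L_2(Q)$, and so
they hold almost everywhere. Testing them with $\lambda\partial_t v$ and
$-\lambda\partial_t q$ and adding \eqref{eq:weak}, we see that $(y,p)$
satisfies \eqref{eq:fem} as well. In this case, therefore,
\begin{equation}\label{eq:GO}
  a_h(y-y_h,p-p_h;v,q)=0\qquad\forall\,(v,q)\in Y_{0h}\times P_{Th}.
\end{equation}

\section{Discretization Error Estimates}
\label{sec:error}
The estimate of \cite{LS21} is formulated with the norms
\begin{align*}
  \|(v,q)\|_h^2&=\varrho\bigl(\|v\|_{L_2(\Sigma_T)}^2+|v|_\nu^2
        +\lambda\|\partial_tv\|^2\bigr)
        +\|q\|_{L_2(\Sigma_0)}^2+|q|_\nu^2+\lambda\|\partial_tq\|^2,\\
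  \|(v,q)\|_{h,*}^2&=\|(v,q)\|_h^2
        +\lambda\bigl(\varrho\|L_hv\|^2+\|L_hq\|^2\bigr)\\
      &\qquad+\bigl[(\varrho+1)\lambda^{-1}+\lambda\bigr]\|v\|^2
        +\bigl[2\lambda^{-1}+\lambda\bigr]\|q\|^2,
\end{align*}
which we take to be $+\infty$ when a derivative occurring in them is not in
$L_2(Q)$, and with the constants
\[
  \mu_c=\tfrac12,\qquad
  \mu_b^2=\max\{4,\ 1+\lambda c_F^2,\ 3+\varrho^{-1},\
                1+\lambda c_F^2\varrho^{-1}\}.
\]

We identify a pair $(v,q)\in Y_0\times P_T$ with the complex function
$w=\sqrt\varrho\,v+\ii q$, and we set $\kappa=\varrho^{-1/2}$. Let $Z$ be the
\emph{real} vector space of all such $w$ with $\partial_tw,L_hw\in L_2(Q)$, and
let $Z_h\subset Z$ correspond to $Y_{0h}\times P_{Th}$. Functions in $Z$ are
real on $\Sigma_T$ and purely imaginary on $\Sigma_0$. Hence, for any
$z=\sqrt\varrho\,y+\ii p$ and $w=\sqrt\varrho\,v+\ii q$ in $Z$,
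\begin{equation}\label{eq:real}
  \int_Q\partial_t(zw)\dQ
  =\varrho\int_{\Sigma_T}y\,v\,\mathrm{d}x+\int_{\Sigma_0}p\,q\,\mathrm{d}x
  \ \in\mathbb{R}.
\end{equation}
In particular, $\|\cdot\|_h$ is the norm of the real scalar product
\[
  (z,w)_h=\RE\int_Q\bigl[\partial_t(zw)+\nu\nabla_xz\cdot\nabla_x\bar w
          +\lambda\,\partial_t\bar z\,\partial_tw\bigr]\dQ .
\]
Since
$\partial_t\bar z-\ii\kappa z=\kappa(\varrho\,\partial_ty+p)-\ii(\partial_tp+y)$
and
$\bar w+\lambda\partial_tw=\sqrt\varrho\,(v+\lambda\partial_tv)-\ii(q-\lambda\partial_tq)$,
the bilinear form reads
\[
  a_h(z,w)=\RE\int_Q\bigl[(\partial_t\bar z-\ii\kappa z)(\bar w+\lambda\partial_tw)
     +\nu\nabla_xz\cdot\nabla_x\bar w+\lambda L_hz\,\partial_tw\bigr]\dQ .
\]
Inserting
$\RE(\partial_t\bar z\,\bar w)=\RE(\partial_t(zw)-z\,\partial_tw)$, we obtain
the splitting
\begin{equation}\label{eq:split}
\begin{aligned}
  a_h(z,w)&=(z,w)_h-r(z,w),\\
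  r(z,w)&:=\RE\int_Q\bigl[(1+\ii\kappa\lambda)\,z\,\partial_tw
        -\lambda L_hz\,\partial_tw+\ii\kappa z\bar w\bigr]\dQ .
\end{aligned}
\end{equation}

For $z=w\in Z_h$, both terms containing $\kappa$ drop out, because
$2\int_Qw\,\partial_tw\dQ=\int_Q\partial_t(w^2)\dQ$ and $w\bar w$ are real.
Young's inequality and \eqref{eq:S} thus give
\begin{equation}\label{eq:half}
  2r(w,w)\le\int_Q\partial_t(w^2)\dQ+\lambda\|L_hw\|^2+\lambda\|\partial_tw\|^2
  \le\|w\|_h^2\qquad\forall\,w\in Z_h .
\end{equation}
This is the coercivity $a_h(w,w)\ge\frac12\|w\|_h^2$ found in \cite{LS21}, and
it makes the square linear system \eqref{eq:fem} uniquely solvable. For
arbitrary $z,w\in Z$, the inequalities of Cauchy and Friedrichs yield
\begin{equation}\label{eq:rem}
\begin{aligned}
  r(z,w)&\le\lambda\|L_hz\|\,\|\partial_tw\|
     +\|z\|\bigl(|1+\ii\kappa\lambda|\,\|\partial_tw\|+\kappa c_F|w|_\nu\bigr)\\
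   &\le\bigl(\sqrt\lambda\,\|L_hz\|+\gamma\|z\|\bigr)\|w\|_h,
   \qquad \gamma^2:=\lambda^{-1}+(\lambda+c_F^2)\varrho^{-1}.
\end{aligned}
\end{equation}
Nothing else about the scheme is needed.

\begin{theorem}\label{thm:cea}
Let $y_d\in L_2(Q)$ and $\varrho>0$, and let $\nu\in L_\infty(Q)$ with
$\nu\ge\nu_1>0$ and $\lambda>0$ satisfy \eqref{eq:S}. Then the solutions
$(y,p)$ of \eqref{eq:weak} and $(y_h,p_h)$ of \eqref{eq:fem} satisfy
\begin{multline}\label{eq:cea}
  \|(y-y_h,p-p_h)\|_h\\
  \le\inf_{v_h\in Y_{0h},\,q_h\in P_{Th}}
  \Bigl(\|(y-v_h,p-q_h)\|_h+\frac{\mu_b}{\mu_c}\|(y-v_h,p-q_h)\|_{h,*}\Bigr).
\end{multline}
The right-hand side is finite if and only if
$\partial_ty,\partial_tp\in L_2(Q)$. In that case, the sharper bound
\begin{equation}\label{eq:sharp}
  \|(y-y_h,p-p_h)\|_h\le\|\eta\|_h+2\bigl(\sqrt\lambda\,\|L_h\eta\|+\gamma\|\eta\|\bigr)
\end{equation}
holds for every $\eta=\sqrt\varrho\,(y-v_h)+\ii(p-q_h)$ with $v_h\in Y_{0h}$
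and $q_h\in P_{Th}$.
\end{theorem}

\begin{proof}
If $\partial_ty$ or $\partial_tp$ is not in $L_2(Q)$, then the right-hand side
of \eqref{eq:cea} is infinite. Otherwise, as shown in
Section~\ref{sec:scheme}, $\eta$ and $e=\sqrt\varrho\,(y-y_h)+\ii(p-p_h)$
belong to $Z$, and \eqref{eq:GO} holds. For $\xi=e-\eta\in Z_h$, \eqref{eq:GO}
and \eqref{eq:split} give $(e,\xi)_h=r(\eta,\xi)+r(\xi,\xi)$. By
\eqref{eq:half} and \eqref{eq:rem},
\begin{align*}
  \|e\|_h^2-\|\eta\|_h^2=2(e,\xi)_h-\|\xi\|_h^2&\le2r(\eta,\xi)\\
  &\le2\bigl(\sqrt\lambda\,\|L_h\eta\|+\gamma\|\eta\|\bigr)
       \bigl(\|e\|_h+\|\eta\|_h\bigr).
\end{align*}
Cancelling the last factor proves \eqref{eq:sharp}, which is trivial if that
factor is zero.

It remains to compare constants. The number $M=\mu_b^2-1$ is at least as large
as each of $1$, $\varrho^{-1}$, $\lambda c_F^2$ and
$\lambda c_F^2\varrho^{-1}$, so that
\[
  \varrho\gamma^2\le M\bigl[(\varrho+1)\lambda^{-1}+\lambda\bigr]
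  \quad\text{and}\quad
  \gamma^2\le M\bigl[2\lambda^{-1}+\lambda\bigr].
\]
Therefore
\[
  \bigl(\sqrt\lambda\,\|L_h\eta\|+\gamma\|\eta\|\bigr)^2
  \le(1+M)\bigl(\lambda\|L_h\eta\|^2+M^{-1}\gamma^2\|\eta\|^2\bigr)
  \le\mu_b^2\|\eta\|_{h,*}^2,
\]
and \eqref{eq:sharp} implies \eqref{eq:cea}.
\end{proof}

Maximal regularity now serves only to tell when the bound is finite. By
\cite[Theorem~4.1]{Dier}, applied forward in time to $y$ and backward to $p$,
this is so whenever
$\|\nu(\cdot,t)-\nu(\cdot,\tau)\|_{L_\infty(\Omega)}\le g(t)-g(\tau)$ for
$0\le\tau\le t\le T$ and some bounded nondecreasing function $g$.

Convergence rates follow in the usual way. Let $\nu=1$, let the meshes be affine
and quasi-uniform with $h\le1$, and let $\lambda=\theta h^2$ satisfy
\eqref{eq:S} with a fixed $\theta>0$. Assume that the solution
$z=\sqrt\varrho\,y+\ii p$ belongs to $H^{s+1}(Q)$ for an integer $1\le s\le k$.
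The Scott--Zhang interpolants \cite{SZ} of $y$ and $p$, chosen to preserve the
homogeneous boundary conditions, give
\[
  \|\eta\|+h\|\nabla_{x,t}\eta\|+h^2\|L_h\eta\|\le c\,h^{s+1}\|z\|_{H^{s+1}(Q)}.
\]
By \eqref{eq:real}, the terms on $\Sigma_0$ and $\Sigma_T$ in $\|\eta\|_h^2$
sum to at most $2\|\eta\|\,\|\partial_t\eta\|$. As
$\gamma\le c\,(h^{-1}+\varrho^{-1/2})$, estimate \eqref{eq:sharp} yields
\[
  \|(y-y_h,p-p_h)\|_h\le c\,\bigl(1+h\varrho^{-1/2}\bigr)\,h^s\,\|z\|_{H^{s+1}(Q)}
\]
with $c$ independent of $h$ and $\varrho$, although the norm of $z$ depends on
$\varrho$. The factor $1+h\varrho^{-1/2}$ takes the place of the factor
$\mu_b\ge\varrho^{-1/2}$ in \eqref{eq:cea}, and it stays bounded for
$h=O(\sqrt\varrho)$. The same threshold appears in \cite{GKVW} for elliptic
control problems.

\section{Conclusions}
\label{sec:conclusions}
Under condition \eqref{eq:S}, we obtained the C\'ea-like estimate of
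\cite{LS21}, with its constants, from the product rule, the inequalities of
Cauchy, Young and Friedrichs, and one polarization. The argument also gives the
bound \eqref{eq:sharp}, in which the factor $\varrho^{-1/2}$ multiplies only
the $L_2$-norm of the approximation error. It uses that $\lambda$ is constant
in $Q$, and we make no claim for locally varying parameters. Since the scheme
is unchanged, we refer to \cite{LS21} for numerical results.

\end{document}
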